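\documentclass[twocolumn]{article}

\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Ruling Out Generic Effective Givens Factorization\\
with a Contracting Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Frerix and Bruna: a generic orthogonal
or unitary $d\times d$ matrix is far from every product of $o(d^2/\log d)$
Givens factors. The Cayley transform generates a flow that shrinks the
operator norm ball of radius $2$ onto any smaller concentric ball. Computing
its divergence shows that a ball of radius $r$ has Haar measure at most
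$(r/2)^D$, where $D$ is the dimension of the group, and a union bound
finishes the proof. The only outside tools are the spectral theorem and
Liouville's formula. The argument covers the real and the complex group and
every error $\epsilon<2$, which is the entire range in which the theorem is
true.
\end{abstract}

\section{Introduction}
A Givens factor acts on two coordinates only, so a product of $N$ factors can
be applied to a vector in $\mathcal{O}(N)$ operations. Order $d^2$ factors
suffice to represent any orthogonal or unitary matrix in $d$ dimensions. Can
a typical matrix be represented with far fewer if a constant error $\epsilon$
is accepted?

\citet[Theorem~1]{Frerix2019} gave a negative answer: for
$N=o(d^2/\log d)$, the Haar measure of the matrices within operator norm
distance $\epsilon$ of such a product tends to zero. Their statement allows
any $\epsilon>0$ and must be read with $\epsilon<2$, since the group has
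diameter $2$. Their proof rounds the rotation angles and compares the number
of rounded products with the covering number of a set of positive measure.
The rounding is the easy part. The difficulty lies in the covering number,
which is asserted without proof to be of order $\epsilon^{-d(d-1)/2}$. For
$\epsilon\geq1$, that expression does not grow with $d$ and the comparison
gives no information.

In this paper, we keep the rounding and replace the rest by a scaling
argument. In a $D$-dimensional vector space, dilating a ball by $e^{-t}$
multiplies its volume by $e^{-Dt}$. We exhibit a flow on the group that
multiplies distances from the identity by exactly $e^{-t}$ and volumes by at
most $e^{-Dt}$. Starting it at the diameter bounds the measure of every ball,
with no unspecified constant and no restriction to small radii.

\section{Related Work}
In quantum computation, \citet{Knill1995} proved circuit lower bounds by
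rounding the gates and summing the measures of balls. This scheme underlies
the proof of \citet{Frerix2019} as well as ours. Knill bounds the measure of
a ball by conditioning on one column after another and estimating a spherical
cap at each step. This works for radii below $\sqrt2$, the typical distance
between two unit vectors. For products of random rotations, related estimates
in the Frobenius norm appear in \citet{Oliveira2009} and \citet{Sepehri2026}.
\citet{Shou2026} obtained a Frobenius norm lower bound of order $d^2/\log d$
for linear optical networks.

In metric geometry, \citet[Theorem~7]{Szarek1997} placed the covering numbers
of $SO(d)$ and $U(d)$ between $(c/\epsilon)^D$ and $(C/\epsilon)^D$ through
Lipschitz estimates for the exponential map and its inverse. This supplies
the missing covering bound when $\epsilon$ is below an absolute constant.

In random matrix theory, the measure of an operator norm ball is the
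probability that an arc contains no eigenvalue, and it is studied through the
joint eigenvalue density. For $U(d)$, the Toeplitz determinant asymptotics of
\citet{Widom1971} give $(r/2)^{(1+o(1))d^2}$ for each fixed radius $r<2$.
Closest to our computation, \citet[Proposition~3.2]{Xu2026} derived a
differential identity for this probability by integrating the eigenvalue
density by parts in Cayley coordinates. The complex case of
Lemma~\ref{lem:ball} also follows by integrating that identity at $\beta=2$.

Our contribution is therefore a matter of proof. We obtain the bound directly
on the group, for both fields and all radii, from the identity $M+M^*=2I$ for
$M=2(I+W)^{-1}$. No covering of the group, conditioning, concentration
theorem or eigenvalue density is needed.

\section{Givens Factors and Flows}
Let $d\geq2$, let $\Gamma$ be $O(d)$ or $U(d)$, and let $\mu$ be its Haar
probability measure. The Lie algebra $\g$ consists of the real, respectively
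complex, matrices with $Y^*=-Y$. Its real dimension is $D=d(d-1)/2$,
respectively $D=d^2$, so $D\geq d^2/4$.

By a \emph{Givens factor} we mean any element of $\Gamma$ that agrees with
the identity outside one principal $2\times2$ block. This includes the plane
rotations and their complex versions. Admitting more factors only strengthens
a lower bound.

A smooth map $A$ from an open set $\Omega\subseteq\Gamma$ to $\g$ defines the
vector field $X(W)=WA(W)$. Write
$\partial_YA=\frac{d}{d\tau}A(We^{\tau Y})\big|_{\tau=0}$ for $Y\in\g$. The
divergence of $X$ with respect to $\mu$ is the trace of a linear map on $\g$,
\begin{equation}
\label{eq:div}
  \dv X=\tr_{\g}\,(Y\mapsto\partial_YA)\;.
\end{equation}
Indeed, expand $A=\sum_ka_kY_k$ in a basis of $\g$. The fields
$W\mapsto WY_k$ generate right translations, which preserve $\mu$, so the
product rule gives $\dv X=\sum_k\partial_{Y_k}a_k$.

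Liouville's formula states that the flow $\Phi_t$ of $X$, wherever it is
defined, has Jacobian $\exp\int_0^t(\dv X)(\Phi_s(W))\,ds$ at $W$ with
respect to $\mu$.

\section{Information Theoretic Limit of Givens Approximation}
\label{sec:main}
We first bound the measure of one ball and then count the balls.

\begin{lemma}
\label{lem:ball}
For every $r>0$, the ball $B_r=\{W\in\Gamma:\norm{W-I}_2<r\}$ satisfies
\[
  \mu(B_r)\leq(r/2)^D\;.
\]
\end{lemma}

\begin{proof}
We may assume $r=2e^{-t}$ with $t\geq0$. By the spectral theorem,
$\norm{W-I}_2$ is the maximum of $2\lvert\sin(\theta/2)\rvert$ over the
eigenvalues $e^{\mathrm{i}\theta}$ of $W$, where $-\pi<\theta\leq\pi$. Hence
$M=2(I+W)^{-1}$ is defined on $B_2$. From $W^*=W^{-1}$ we get
\begin{equation}
\label{eq:M}
  M^*=MW\;,\qquad M+M^*=2I\;.
\end{equation}
Thus $A=2(M-I)$, which is twice the Cayley transform of $W$, lies in $\g$.

The flow $\dot W=WA$ keeps the eigenvectors fixed and moves each angle by
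$\dot\theta=-2\tan(\theta/2)$, that is,
\[
  \sin(\theta(t)/2)=e^{-t}\sin(\theta(0)/2)\;.
\]
This rule and its inverse are odd in $\theta$, so both keep real matrices
real. Consequently, $\Phi_t$ maps $B_2$ bijectively onto $B_r$.

Differentiating the inverse and using \eqref{eq:M} yields
\[
  \partial_YA=-MWYM=-M^*YM\;.
\]
For $O(d)$, the trace of $Y\mapsto M^*YM$ in the basis
$e_ie_j^T-e_je_i^T$, $i<j$, is by \eqref{eq:M}
\[
  \sum_{i<j}(M_{ii}M_{jj}-M_{ij}M_{ji})=\sum_{i<j}(1+M_{ij}^2)\geq D\;.
\]
For $U(d)$, a real basis of $\g$ is a complex basis of
$\mathbb{C}^{d\times d}$, so we may take the trace in the basis $e_ie_j^T$:
\[
  \sum_{i,j}\overline{M_{ii}}M_{jj}
  =\lvert\tr M\rvert^2\geq(\re\tr M)^2=D\;.
\]
By \eqref{eq:div}, the divergence is at most $-D$ throughout $B_2$.
Liouville's formula gives $\mu(B_r)\leq e^{-Dt}\mu(B_2)\leq(r/2)^D$.
\end{proof}

\begin{theorem}
\label{thm:main}
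Let $0<\epsilon<2$, and let $\mathcal{A}_N$ be the set of $U\in\Gamma$ with
\[
  \inf_{G_1,\dots,G_N}\norm{U-G_1\cdots G_N}_2\leq\epsilon\;,
\]
where the $G_n$ range over Givens factors. For $N\leq d^2$,
\begin{equation}
\label{eq:main}
  \mu(\mathcal{A}_N)\leq
  d^{26N}\Bigl(\frac{\epsilon}{2}+\frac{3}{d}\Bigr)^{D}\;.
\end{equation}
In particular, $N=o(d^2/\log d)$ implies $\mu(\mathcal{A}_N)\to0$ as
$d\to\infty$.
\end{theorem}

\begin{proof}
A factor is specified by a pair of coordinates and at most eight real numbers
in $[-1,1]$. Cut this interval into $d^3$ equal parts. This sorts the factors
into at most $d^2(d^3)^8=d^{26}$ cells, and we fix one factor in each
nonempty cell. Replacing a factor of a product by its representative moves
the product by less than $6/d^3$ in the Frobenius norm, and hence in the
operator norm, because the other factors are isometries.

After $N\leq d^2$ replacements, we see that $\mathcal{A}_N$ is covered by at
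most $d^{26N}$ translates of $B_{\epsilon+6/d}$. Lemma~\ref{lem:ball} gives
\eqref{eq:main}. If $N=o(d^2/\log d)$, the first factor in \eqref{eq:main} is
$e^{o(d^2)}$, while the second is eventually at most $e^{-cd^2}$ for some
$c=c(\epsilon)>0$.
\end{proof}

This completes the proof of the theorem of \citet{Frerix2019}. The conclusion
passes to $SO(d)$, whose Haar probability measure is at most twice that of
$O(d)$. The error may also depend on $d$: for $\epsilon=2-\eta$ with
$\eta\geq12/d$, the bound \eqref{eq:main} is at most
$\exp(26N\log d-\eta d^2/16)$.

\section{Approximation up to Signed Permutation}
\citet{Frerix2019} remark that their theorem has a Frobenius norm analogue
with the error scaled by $\sqrt d$. Their algorithms are assessed by
\[
  \norm{U-V}_{F,\mathrm{sym}}=\min_P\norm{U-VP}_F\;,
\]
where $P$ ranges over the $2^dd!$ signed permutation matrices. For
completeness, we derive the analogue for this smaller distance from
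\eqref{eq:div}. Section~\ref{sec:main} does not depend on it. The integration
by parts below is a standard instance of Stein's method
\citep{Chatterjee2007,Meckes2008}.

\begin{proposition}
Let $0<\epsilon<\sqrt2$ and $N=o(d^2/\log d)$. The measure of the set of
$U\in\Gamma$ with
\[
  \inf_{G_1,\dots,G_N}\norm{U-G_1\cdots G_N}_{F,\mathrm{sym}}
  \leq\epsilon\sqrt d
\]
tends to zero as $d\to\infty$.
\end{proposition}

\begin{proof}
Let $T=\re\tr W$, and let $X=WA$ with $A=W^*-W$ on all of $\Gamma$. Then
$\partial_YA=-YW^*-WY$. In the bases used above, this map has trace $-(d-1)T$
for $O(d)$ and $-2dT$ for $U(d)$, so $\dv X=-2DT/d$ in both cases. The
derivative of $T$ along $X$ is $d-\re\tr(W^2)\leq2d$.

Put $\varphi(\lambda)=\int e^{\lambda T}d\mu$. Since $\Gamma$ is compact and
has no boundary, $\int\dv(e^{\lambda T}X)\,d\mu=0$, which gives
\[
  \varphi'(\lambda)\leq\frac{d^2}{D}\,\lambda\,\varphi(\lambda)
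  \qquad(\lambda\geq0)\;.
\]
Hence $\varphi(\lambda)\leq\exp(d^2\lambda^2/(2D))$. For $\tau>0$, Markov's
inequality with $\lambda=\tau D/d$ yields
\[
  \mu(T\geq\tau d)\leq e^{-\tau^2D/2}\;.
\]
Fix $\epsilon<r<\sqrt2$ and take $\tau=1-r^2/2$. As
$\norm{W-I}_F^2=2d-2T$, we have bounded the measure of any Frobenius ball of
radius $r\sqrt d$ centered in $\Gamma$. For large $d$, the rounding in
Theorem~\ref{thm:main} covers the set in question by at most
$2^dd!\,d^{26N}=e^{o(d^2)}$ such balls.
\end{proof}

The range of $\epsilon$ is again the largest possible, since one of $P=\pm I$
always gives $\norm{U-VP}_F\leq\sqrt{2d}$.

\section{Discussion}
We reduced the impossibility of generic effective Givens factorization to a
trace computation and a union bound. The gain comes from scaling
$\sin(\theta/2)$: this scales the operator norm distance exactly, and the
resulting rate of volume contraction is the dimension of the group plus a sum
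of squares. By the asymptotics of \citet{Widom1971}, the base $r/2$ in
Lemma~\ref{lem:ball} cannot be lowered uniformly in $d$ for $U(d)$.

Two questions lie outside this argument: \emph{(i)} the sharp number of
factors as a function of $\epsilon$, for which our rounding is too crude, and
\emph{(ii)} lower bounds for a specified matrix, such as the Fourier
transform of a given graph, about which a measure estimate says nothing.

\end{document}
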